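\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage[margin=3cm]{geometry}

\newcommand{\dfw}{\textsc{DFW-Trace}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Convergence Proof for Distributed Frank-Wolfe\\ with the Trace Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Zheng, Bellet and Gallinari for \dfw, a
Frank-Wolfe algorithm whose linear subproblems are solved by a few power iterations
from a random start. The theorem covers two regimes, without and with a spectral gap,
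and its original proof imports an error bound of Kuczy\'nski and Wo\'zniakowski for
each. We obtain both regimes as the endpoints of a single moment inequality, which we
prove from the Cauchy-Schwarz inequality and one elementary integral. The resulting
proof is self-contained and keeps the original constants and iteration counts. It
also shows that the unspecified constant in the second regime can be taken equal to
one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A bound on the trace norm is a standard convex way of asking a learned matrix to have
low rank. It leads to problems of the form
\begin{equation}
\label{eq:problem}
\min_{W\in\D}F(W),\qquad \D=\{W\in\R^{d\times m}:\|W\|_*\le\mu\},
\end{equation}
where $F$ is convex and differentiable, $\mu>0$, and $\|W\|_*$ is the sum of the
singular values of $W$. The algorithm of \citet{fw} suits \eqref{eq:problem} because
each of its steps needs only a leading singular pair of the gradient. In the \dfw
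algorithm of \citet{zbg}, this pair is approximated at epoch $t$ by $K(t)$ power
iterations, so that machines holding different parts of the data exchange only
vectors. Their main theorem says that the $O(1/t)$ rate of Frank-Wolfe survives in
expectation with $K(t)=O(t)$ in general, and with $K(t)=O(\log t)$ when the gradients
have a spectral gap.

The difficulty of this theorem lies in the expected error of the power method, for
which Zheng et al.\ cite \citet{kw}. Shorter analyses of the power method are
available, notably those of \citet{dixon} and \citet{kt}, but each reaches the
required strength in only one of the two regimes.

Our aim is to prove the whole theorem by \emph{one elementary argument}. Suppose that
$K$ power iterations on a matrix with $m$ columns and singular values
$\sigma_2\le\beta\sigma_1$ return the estimate $r$ of $\sigma_1$. We show that
\begin{equation}
\label{eq:key}
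\E\big[(\sigma_1/r)^{K-k}\big]\le 1+2\sqrt{m-1}\,\beta^{2k}
\qquad\text{for } k=0,\dots,K-1 .
\end{equation}
The regime without a gap is the case $k=0$, and the regime with a gap is the case
$k=K-1$. The proof of \eqref{eq:key} consists of three displayed inequalities and
uses no earlier result on the power method.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:main} reviews the
existing proof strategies, states the theorem and outlines our argument.
Section~\ref{sec:related} credits the ideas we build on. The complete proof is in
Appendix~\ref{sec:proof}.

\section{Background}
\label{sec:background}

\subsection{Frank-Wolfe Algorithm}

A Frank-Wolfe step moves the iterate $W$ towards a point $S\in\D$ that makes
$\langle S,\nabla F(W)\rangle$ small. Its progress is controlled by the
\emph{curvature constant} $C_F$ \citep{jaggi}, defined as the least number such that
\begin{equation}
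\label{eq:curv}
F(W+\gamma(S-W))\le F(W)+\gamma\langle S-W,\nabla F(W)\rangle+\tfrac{\gamma^2}{2}C_F
\end{equation}
for all $W,S\in\D$ and $\gamma\in[0,1]$. Throughout, $W^*$ is a minimizer of $F$ on
$\D$.

\subsection{Specialization to the Trace Norm}

For $A\in\R^{d\times m}$, let $\sigma_1(A)\ge\dots\ge\sigma_m(A)\ge0$ be the square
roots of the eigenvalues of $A^\top A$. We write $\|\cdot\|$ for the Euclidean norm.
The trace norm enters the analysis through its duality with the spectral norm:
\begin{equation}
\label{eq:dual}
\min_{S\in\D}\langle S,A\rangle=-\mu\,\sigma_1(A).
\end{equation}
For unit vectors $u$ and $v$, the point $S=-\mu uv^\top\in\D$ therefore misses this
minimum by $\mu(\sigma_1(A)-u^\top Av)\ge0$.

\section{Convergence of Distributed Frank-Wolfe}
\label{sec:main}

\subsection{Baseline Strategies}
\label{sec:baseline}

The theorem rests on two bounds for the expected relative error after $K$ power
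iterations: $\ln m/(K-1)$ in general, and $m\beta^{2K-2}$ when
$\sigma_2\le\beta\sigma_1$. Two existing strategies lead to bounds of this kind.

\medskip
\noindent\textbf{Expanding the Rayleigh quotient.}
The error can be written as a ratio of two sums over the spectrum and then averaged.
\citet{kw} obtain both bounds by estimating the resulting integrals over the sphere.
\citet[Section~3.1]{kt} give a much shorter Gaussian version, which settles the case
with a gap. Without a gap, they cut the spectrum at a threshold and optimize the
threshold. This gives an error of order $(\ln m+\ln K)/K$, and the extra logarithm
prevents one from deducing that $K(t)=O(t)$ suffices.

\medskip
\noindent\textbf{Taking a root.}
One can instead bound a high power of the matrix from below by its leading component
and take a root, as \citet{dixon} does. Combined with the monotonicity of the power
method and an estimate for the initial overlap, this gives order $(\ln m)/K$. The
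bound does not improve when there is a gap.

\medskip
A proof assembled from the shorter arguments thus needs two different pointwise
bounds on the error, each followed by its own probabilistic estimate. Ours needs one
of each.

\subsection{Proposed Approach}

\noindent\textbf{Algorithm.}
We recall \dfw, started from $W^0\in\D$. At epoch $t\ge0$, put $A=\nabla F(W^t)$ and
$K=K(t)\ge1$. Draw $v_0$ uniformly from the unit sphere of $\R^m$, independently of
the past, and compute
\begin{equation}
\label{eq:power}
u_i=\frac{Av_{i-1}}{\|Av_{i-1}\|},\qquad
v_i=\frac{A^\top u_i}{\|A^\top u_i\|},\qquad i=1,\dots,K.
\end{equation}
If $A=0$, any unit vectors $u_K,v_K$ will do. Then set
\[
S^t=-\mu\,u_Kv_K^\top,\qquad W^{t+1}=W^t+\gamma^t(S^t-W^t),
\]
where $\gamma^t$ is either $2/(t+2)$ or the result of an exact line search on
$[0,1]$. In the distributed implementation, $A$ is a sum of local gradients and each
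product in \eqref{eq:power} is a sum of local products. The iterates are the same
however the data are split.

\medskip
\noindent\textbf{Analysis.}
We use the notion of convergence of \citet{zbg}.

\begin{definition}
Given $\delta\ge0$, \dfw \emph{converges sublinearly in expectation} if
\begin{equation}
\label{eq:rate}
\E[F(W^t)]-F(W^*)\le\frac{2C_F}{t+2}(1+\delta)\qquad\text{for all }t\ge1 .
\end{equation}
\end{definition}

\begin{theorem}[Convergence]
\label{thm:main}
Let $F$ be convex and differentiable, with curvature constant $C_F$, and
$L$-Lipschitz for the trace norm. Let $\delta\ge0$. Each of the following conditions
implies \eqref{eq:rate}.
\begin{enumerate}
\item We have $m\ge5$ and, for all $t\ge0$,
\[
K(t)\ge1+\Big\lceil\frac{\mu L(t+2)\ln m}{\delta C_F}\Big\rceil .
\]
\item There is a constant $\beta\in(0,1)$ such that, for all $t\ge0$, we have
$\sigma_2(\nabla F(W^t))\le\beta\,\sigma_1(\nabla F(W^t))$ and
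\[
K(t)\ge\max\Big(\Big\lceil\frac{\ln(\delta C_F)-\ln[m\mu L(t+2)]}{2\ln\beta}
\Big\rceil+1,\ 1\Big).
\]
\end{enumerate}
\end{theorem}

When $\delta C_F=0$ the thresholds are infinite, which we read as requiring an exact
leading singular pair. Theorem~\ref{thm:main} contains Theorem~2 of \citet{zbg}. That
statement assumes $m\ge8$ in the first part, and has a sufficiently large constant
$\widetilde K$ as the second argument of the maximum in the second part.

\begin{proof}[Sketch (see Appendix~\ref{sec:proof} for the full proof)]
The usual Frank-Wolfe recursion reduces the theorem to \eqref{eq:key}. Scale $A$ so
that $\sigma_1=1$, and run the power method without normalization from a Gaussian
vector $g$. The denominators in \eqref{eq:power} never decrease, and the last one is
$r=u_K^\top Av_K$. So the last $K-k$ iterations multiply the length of the vector by
at most $r^{2(K-k)}$, while its leading coordinate $g_1$ stays fixed. This forces
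$r^{-(K-k)}\le(1+a^2/g_1^2)^{1/4}$, where $a$ bounds the length of the non-leading
part after the first $k$ iterations. The average of the right-hand side over $g_1$ is
at most $1+2a$.
\end{proof}

One estimate serves both regimes because $(1+x^{-2})^{1/4}-1$ is integrable both at
$0$ and at $\infty$. By scaling, the resulting bound is linear in $a$ for every $a$.
When $a$ is small, it gives the geometric rate directly. When $a$ is large, the root
of order $K-k$ turns it into a logarithm.

\begin{remark}[The pair being analyzed]
The proof of \citet{zbg} takes $Av_K/\|Av_K\|$ as the left vector, which is half an
iteration ahead of the vector $u_K$ computed by the algorithm. We analyze
$(u_K,v_K)$ itself.
\end{remark}

\begin{remark}[Lipschitz continuity on $\D$]
It is enough for $F$ to be $L$-Lipschitz on $\D$, which allows quadratic losses. The
proof uses only that $\sigma_1(\nabla F)\le L$ on $\D$. Inequality \eqref{eq:lip}
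below gives this in the interior of $\D$, and it extends to the boundary because a
differentiable convex function has a continuous gradient.
\end{remark}

\section{Related Work}
\label{sec:related}

The algorithm and the theorem are due to \citet{zbg}, as is the reduction to the
expected error of the power method. That reduction is the analysis of Frank-Wolfe
with inexact subproblems of \citet{jaggi}, taken in expectation; see also \citet{fg}.
Lemma~\ref{lem:fw} reproves it in a standard telescoping form, and we claim no
novelty for it.

The two rates for the power method go back to \citet{kw}. Explicit bounds with a gap
that hold for every $K$ are also known \citep{mt,kt}, and they offer another way to
remove $\widetilde K$. We recover the bounds that Theorem~\ref{thm:main} needs and do
not seek the best constants.

Several ingredients of our argument have earlier sources. The monotonicity of the
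successive norm ratios is classical, and comparing a high power with its leading
component is the idea of \citet{dixon}. Working with a Gaussian start and integrating
over its leading coordinate first follows \citet{tropp} and \citet{kt}.
\citet{tropp} also divides the iterations into two phases, the first of which damps
the lower part of the spectrum. He does so for block Krylov methods, with separate
theorems for the cases with and without a gap. Bounding the error for a power of the
matrix and then taking a root is how \citet{hmt} and \citet{tw} analyze subspace
iteration. The bounds of the latter resemble \eqref{eq:err} in form, but these
expectation bounds require oversampling and do not apply to a single starting vector.

What we add is the choice of the moment in \eqref{eq:key}. It is low enough to be
controlled with one starting vector, and its bound tends to $1$ at the right
geometric rate, so that no separate argument is needed for the gap. We are not aware
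of an earlier derivation of both rates from this inequality.

\section{Conclusion}

We proved both parts of the convergence theorem for \dfw from a single moment
inequality for the power method. The proof does not cut the spectrum at a threshold,
optimize a parameter or use special functions, and the only functions it integrates
are $x^{-1/2}$ and $x^{-2}$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Write $A^t=\nabla F(W^t)$, and let
\[
e_t=\sigma_1(A^t)-u_{K(t)}^\top A^tv_{K(t)}
\]
be the error of the power method at epoch $t$. We first record how small this error
must be.

\begin{lemma}
\label{lem:fw}
If $\mu\,\E[e_t]\le\delta C_F/(t+2)$ for all $t\ge0$, then \eqref{eq:rate} holds.
\end{lemma}

\begin{proof}
Let $h_t=F(W^t)-F(W^*)$ and $C=2C_F(1+\delta)$. By \eqref{eq:dual} and the convexity
of $F$,
\[
\langle S^t-W^t,A^t\rangle\le\langle W^*-W^t,A^t\rangle+\mu e_t\le-h_t+\mu e_t .
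\]
Insert this in \eqref{eq:curv} with $\gamma=2/(t+2)$, noting that line search can
only lower $F(W^{t+1})$. Taking expectations gives
\[
\E[h_{t+1}]\le\frac{t}{t+2}\,\E[h_t]+\frac{C}{(t+2)^2}.
\]
Multiply by $(t+1)(t+2)$ and sum over $0\le t<T$. The sum telescopes to
\[
T(T+1)\,\E[h_T]\le C\sum_{t=0}^{T-1}\frac{t+1}{t+2}\le CT\,\frac{T+1}{T+2},
\]
which is \eqref{eq:rate} at time $T$.
\end{proof}

The next lemma is our entire analysis of the power method. Its hypothesis always
holds with $\beta=1$.

\begin{lemma}
\label{lem:power}
Let $A\in\R^{d\times m}$ be nonzero, write $\sigma_i=\sigma_i(A)$, and let
$\beta\in(0,1]$ satisfy $\sigma_i\le\beta\sigma_1$ for all $i\ge2$. Run
\eqref{eq:power} from a uniformly random unit vector $v_0$, and put
$r=u_K^\top Av_K$. Then \eqref{eq:key} holds, and consequently
\begin{equation}
\label{eq:err}
\E\Big[1-\frac r{\sigma_1}\Big]\le
\frac{\ln\big(1+2\sqrt{m-1}\,\beta^{2k}\big)}{K-k}
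\qquad\text{for }k=0,\dots,K-1 .
\end{equation}
\end{lemma}

\begin{proof}
Scale $A$ so that $\sigma_1=1$, and let $M=A^\top A$. Write $v_0=g/\|g\|$ for a
standard Gaussian vector $g$. Its coordinates $g_1,\dots,g_m$ in an orthonormal
eigenbasis of $M$, ordered by decreasing eigenvalue, are independent standard normal
variables. The first coordinate of every $M^ig$ is $g_1$, which is nonzero almost
surely. Hence \eqref{eq:power} is well defined and $v_i=M^ig/\|M^ig\|$.

By the Cauchy-Schwarz inequality,
\[
\|Av_{i-1}\|=u_i^\top Av_{i-1}\le\|A^\top u_i\|=u_i^\top Av_i\le\|Av_i\| .
\]
So each denominator in \eqref{eq:power} is at most the last one,
$\|A^\top u_K\|=r$. For $1\le i\le K$, it follows that
$\|M^ig\|/\|M^{i-1}g\|=\|Mv_{i-1}\|=\|Av_{i-1}\|\,\|A^\top u_i\|\le r^2$.
Setting $a=\beta^{2k}(g_2^2+\dots+g_m^2)^{1/2}$, we obtain
\[
|g_1|\le\|M^Kg\|\le r^{2(K-k)}\|M^kg\|\le r^{2(K-k)}\sqrt{g_1^2+a^2},
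\]
and thus $r^{-(K-k)}\le(1+a^2/g_1^2)^{1/4}$.

The variable $|g_1|$ is independent of $a$ and has density at most
$\sqrt{2/\pi}<1$. For $y\ge0$, the quantity $(1+y)^{1/4}-1$ is at most $y^{1/4}$ and
at most $y/4$. Therefore
\[
\E\big[r^{-(K-k)}\,\big|\,a\big]
\le1+\int_0^{a/4}\sqrt{\frac ax}\,dx+\int_{a/4}^\infty\frac{a^2}{4x^2}\,dx
=1+2a .
\]
Since $\E[a]\le\E[a^2]^{1/2}=\sqrt{m-1}\,\beta^{2k}$, this proves \eqref{eq:key}.
Finally, $(K-k)(1-r)\le\ln r^{-(K-k)}$, so \eqref{eq:err} follows from Jensen's
inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $L=0$, then $F$ is constant. If $\delta C_F=0$, then $e_t=0$ by our convention and
Lemma~\ref{lem:fw} applies. Otherwise, set
\[
\varepsilon_t=\frac{\delta C_F}{\mu L(t+2)}>0 .
\]
Let $(p,q)$ be a leading pair of unit singular vectors of $\nabla F(W)$. As
$\|pq^\top\|_*=1$,
\begin{equation}
\label{eq:lip}
\sigma_1(\nabla F(W))=\lim_{s\downarrow0}\frac{F(W+s\,pq^\top)-F(W)}{s}\le L .
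\end{equation}
By Lemma~\ref{lem:fw}, it therefore suffices to show that
$\E[e_t\mid W^t]\le\varepsilon_t\,\sigma_1(A^t)$. This is trivial if $A^t=0$.
Otherwise, since $v_0$ is independent of $W^t$, we may apply \eqref{eq:err} to $A^t$
with $K=K(t)$.
\begin{enumerate}
\item Take $\beta=1$ and $k=0$. For $m\ge5$ we have $1+2\sqrt{m-1}\le m$, so the
right-hand side of \eqref{eq:err} is at most $(\ln m)/K$. This is at most
$\varepsilon_t$, because the first condition gives $K\ge(\ln m)/\varepsilon_t$.
\item Take $k=K-1$. As $\ln(1+x)\le x$ and $2\sqrt{m-1}\le m$, the right-hand side of
\eqref{eq:err} is at most $m\beta^{2K-2}$. This is at most $\varepsilon_t$, because
the second condition gives $(2K-2)\ln\beta\le\ln(\varepsilon_t/m)$. \qedhere
\end{enumerate}
\end{proof}

\end{document}
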